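# From Laplace to Logarithms: What Mamba Can Learn Beyond Its Convolution Window

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments, one Mamba layer learns order-$k$ Markov chains in context when its convolution window is at least $k+1$, and fails when the window is shorter. Memory bounds cannot explain this, since the relevant counts fit in $O(\log T)$ bits at context length $T$. We prove that the failure is architectural and determine its cost. With a window of at most $k$, every one-layer Mamba network of polynomial size has excess loss at least $1/\mathrm{polylog}\,T$, whereas Laplacian smoothing achieves $O(\log T/T)$. On an alphabet of $S$ symbols, the size that Mamba-2 needs to catch up is $\exp(T^{1/(S+1)+o(1)})$, and this size is sufficient even without convolution. For windows between $(k+1)/2$ and $k$, the optimal risk at size $W\ge T$ is $1/\min\{T,(\log W)^{S+1}\}$, up to powers of $\log T$. The lower bound allows arbitrary selective gates and nonlinear read-outs. It rests on a Fisher information inequality for recurrences whose gates commute.

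## 1 Introduction

A Mamba block combines a gated linear recurrence with a short convolution (Gu & Dao, 2023; Dao & Gu, 2024). The recurrence spans the whole context, while the convolution sees only a few tokens. Yet Bondaschi et al. (2025) found that the convolution decides whether a single layer can learn Markov chains in context. With window $w\ge k+1$, their trained models reproduce the Bayes-optimal predictor for chains of order $k$. With $w\le k$ they fail, and a model without convolution still fails at width 1000.

Their explanation uses pairs of sequences that have the same $w$-gram counts but different transition counts. It applies when the gate is identically one, so that the state is a function of those counts. Other gates separate such pairs. In fact, one decaying coordinate encodes the entire context, and a wide layer can combine many different selective gates before a nonlinear read-out. This leaves the question:

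> **Can selectivity, width and nonlinearity make up for a convolution that is too short?**

We show that they can do so only at stretched-exponential cost, and we find the exponent. Our contributions are as follows.

- We prove a risk lower bound for every diagonal selective layer with $w\le k$. For real gates, it depends on the width only through its logarithm (Sec. 4.1).
- We give Mamba-2 constructions that attain the exponent in this bound, by extracting counts modulo primes from the selective state (Sec. 4.2).
- We identify the hypotheses responsible. A longer window, a second layer, or non-commuting transitions each escape the bound (Sec. 5).

### 1.1 Related Work

Edelman et al. (2024) introduced random Markov chains as a test of in-context learning. The closest work to ours is that of Bondaschi et al. (2025). They represent first-order Laplacian smoothing with window two and prove an $\Omega(2^k)$ memory bound, which holds for every recurrent model and does not involve the window. Arora et al. (2025) and Huang et al. (2025) study the role of convolution in recall, through ablations and constructions respectively. Arda et al. (2026) prove regret floors for convolution-free layers with fixed transitions on a regression task. Other limits on state space models concern copying (Jelassi et al., 2024), function composition (Zubić et al., 2026), linear read-outs of diagonal recurrences (Cirone et al., 2024), and real time-invariant recurrences (Ran-Milo et al., 2024). We know of no earlier risk bound that separates $w=k$ from $w=k+1$ for general selective gates and read-outs.

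Several ideas in our proofs come from elsewhere. Hadar et al. (2019) showed that estimating a correlation with $B$ bits of communication has squared error of order $1/B$. One step of our Lemma 1 is a one-way version of this principle, in the Fisher information form of Barnes et al. (2020). We also use Nummelin's (1978) splitting and the low numerical rank of real exponentials (cf. Beckermann & Townsend, 2017). The construction draws on the path polynomial of a string (Acharya et al., 2015), on Scott's (1997) passage from moments to residue counts, on modulus amplification (Yao, 1990; Beigel & Tarui, 1994), and on count sketches (Charikar et al., 2002).

## 2 Problem setup

We write $[n]=\{1,\dots,n\}$ and $x_i^j=(x_i,\dots,x_j)$, and $\odot$ is the coordinatewise product. The parameters $S\ge2$, $k\ge1$, $\beta>0$ and $\eta\in(0,1/S)$ are fixed. Positive constants $c,C$ may depend on them, and $T$ is assumed larger than such a constant. The notation $A\lesssim B$ means $A\le(\log T)^CB$.

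### 2.1 Input data: Markov chains

The alphabet is $\mathcal X=[S]$. The first $k$ tokens are independent and uniform, and afterwards $x_{t+1}\sim P(\cdot\mid x_{t-k+1}^t)$. In a *random Markov chain*, the rows of $P$ are independent $\mathrm{Dir}(\beta\mathbf 1)$ vectors. We also use the class $\mathcal P_\eta$ of kernels whose entries are all at least $\eta$.

### 2.2 Architecture: one diagonal selective layer

A *diagonal layer* with window $w$ computes

$$
h_t=a(x_{t-w+1}^t)\odot h_{t-1}+b(x_{t-w+1}^t)\in\mathbb C^m,\qquad f(x_1^T)=g(h_T,x_{T-k+1}^T). \tag{1}
$$

Here $h_0=0$, and early windows are padded. The gate $a$ and the input $b$ are arbitrary functions with coordinates of modulus at most one. The read-out $g$ is any map to distributions on $\mathcal X$ whose output probabilities are $\Lambda$-Lipschitz in the state, where $\Lambda\ge1$. It is given the current length-$k$ context for free.

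Three quantities enter our bounds:

- the *scale* $L=\log(m\Lambda T)$;
- the number $H$ of *heads*, meaning distinct coordinate functions of $a$;
- the number $r$ of distinct vectors that $a$ takes as values.

The scale measures how many digits of the state the read-out can use. Some such restriction is necessary, because the recurrence

$$
h_t=h_{t-1}/(2S)+x_t/S \tag{2}
$$

stores all tokens as successive digits.

**Mamba networks.** A *one-layer Mamba-2 network* consists of an embedding, one Mamba-2 block, a feed-forward network of fixed and sufficiently large depth, and a softmax. We use ReLU activations, as Bondaschi et al. do, and allow multiple heads and the usual biases. The *size* $W$ is the maximum of all widths and all absolute weights.

Mamba-2 has real gates that depend only on the current token. After rescaling its state, it therefore has the form (1) with $r\le S$. State coordinates have modulus at most $T$, and on this convex set the read-out is $(WT)^{O(1)}$-Lipschitz. Composing with the projection onto that set gives

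$$
L=O(\log(WT)). \tag{3}
$$

SiLU activations and normalization with a fixed stabilizer do not affect (3). Model (1) also covers Mamba-1, whose gates read the whole window. The recurrence of Mamba-3 (Lahoti et al., 2026) fits it with complex gates and $w=2$.

### 2.3 Learning task: next-token prediction

The *risk* of a predictor at position $T$ is its excess log loss

$$
R_T(f;P)=\mathbb E\,D_{\rm KL}\big(P(\cdot\mid x_{T-k+1}^T)\,\big\|\,f(x_1^T)\big).
$$

Let $\bar R_T(f)$ be its average over the Dirichlet prior and $R_T^{\max}(f)$ its supremum over $\mathcal P_\eta$. The *training loss* is the expected log loss on random Markov chains, averaged over positions $t\le T$.

### 2.4 Optimal estimator: Laplacian smoothing

Let $n_\omega$ count the occurrences of a word $\omega\in\mathcal X^{k+1}$ in $x_1^T$. In context $u$, the Bayes predictor assigns probability

$$
\frac{n_{ux}+\beta}{\sum_{x'}n_{ux'}+S\beta}
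$$

to the symbol $x$. Its risk on $\mathcal P_\eta$ is $O(\log T/T)$, as is its Dirichlet risk averaged over positions (App. C).

## 3 Can Mamba learn beyond its window?

**Theorem 1.** *Consider one-layer Mamba-2 networks with window $1\le w\le k$.*

1. *For each fixed $A$, every network of size at most $T^A$ has training loss exceeding that of Laplacian smoothing by $\Omega\big((\log T)^{-(2S+3)}\big)$.*
2. *The smallest size at which $R_T^{\max}\le(\log T)^2/T$ is achievable is*
$$\exp\big(T^{1/(S+1)+o(1)}\big).$$
3. *If $w\ge(k+1)/2$, the optimal value of $R_T^{\max}$ at size $W\ge T$ is, up to a factor $(\log T)^{\pm C}$,*
$$\frac1{\min\{T,(\log W)^{S+1}\}}.$$

For example, take binary first-order chains. With window two, the layer only needs four counters. With window one, comparable accuracy requires size $\exp(T^{1/3+o(1)})$, and a polynomial-size network does no better than a predictor that reads polylogarithmically many tokens.

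App. C derives Theorem 1 from the two results of the next section.

## 4 How the window limits in-context learning

### 4.1 Main theorem: a lower bound for all diagonal layers

**Theorem 2.** *Every diagonal layer with $w\le k$ satisfies*

$$
\min\{\bar R_T(f),R_T^{\max}(f)\}\ \ge\ \frac{c}{\min\{T,\ HL\log^2T\}}. \tag{4}
$$

*If its gates are real, then for any number of heads,*

$$
\min\{\bar R_T(f),R_T^{\max}(f)\}\ \ge\ \frac{c}{\min\{T,\ L^{r+1}(\log T)^{r+2}\}}. \tag{5}
$$

#### 4.1.1 Key mechanism and proof sketch

**A hidden direction.** We perturb the kernel while keeping all $k$-gram probabilities fixed. A regeneration argument cuts the sequence into independent pieces. The score of the perturbation then becomes $\sum_i\sigma_i\tau_{i+1}$, where $\sigma_i$ is a sign at the end of piece $i$ and $\tau_{i+1}$ is a sign at the start of the next piece.

**Commuting gates.** Group the pieces into blocks, assign alternate blocks to two players, and reveal the multiset of pieces in each block. This reveals each block's product of gates, because the gates commute. The state is now a sum of two vectors, one computable by each player. Correlations across block boundaries must pass through this single message, however many blocks there are.

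**Multiple scales.** Revealing the multisets also reveals the block means, so this argument controls only statistics that are centered on both sides of a boundary. A polynomial identity decomposes the score into such statistics at $O(\log T)$ scales. It follows that a state carrying $B$ nats has Fisher information $O(B\log^2T)$.

Finally, $B=O(HL)$ in general, and $B=O(L(L\log T)^r)$ for real gates. The full proof is in App. A.

### 4.2 Upper bound: the exponent is attained

**Theorem 3.**

*(a) If $(k+1)/2\le w\le k$ and $W\ge T$, some one-layer Mamba-2 network with window $w$ and size at most $W$ has*
$$R_T^{\max}\lesssim 1/\min\{T,(\log W)^{S+1}\}.$$

*(b) Some one-layer Mamba-2 network with $w=1$ and $\log W\lesssim T^{1/(S+1)}$ outputs exactly the Laplacian estimator at position $T$, with probability at least $1-T^{-2}$ under every $P\in\mathcal P_\eta$. It has $R_T^{\max}=O(\log T/T)$.*

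**Main idea.** The symbol counts of successive suffixes trace a path in $\mathbb Z^S$, and selective gates evaluate the generating function of this path. At scale about $Q$, the read-out can extract the number of path points in each residue class modulo each prime near $Q$. There are about $Q^{S+1}$ such counts, and each turns out to be worth about one token of context. The proof is in App. B.

**The value of selectivity.** Real input-independent gates have $r=1$, so by (5) their risk is at least $L^{-2}$ up to logarithms. Token-dependent gates improve the exponent from $2$ to $S+1$.

## 5 Beyond one real diagonal layer

**A longer window or a second layer.** With $w=k+1$, take $a=1$ in (1) and let $b$ be the one-hot vector of the window. The state then holds all the counts $n_\omega$. Two layers can do the same without convolution: the first runs (2), a feed-forward network reads off the last $k+1$ tokens, and the second layer counts. This agrees with the two-layer experiments of Bondaschi et al.

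**Complex gates.** Take $w=1$, input $x_t/S$, and gates $\rho e^{2\pi\mathrm ij/m}$ for $j\in[m]$, where $\rho^m=1/(2S)$. An inverse Fourier transform of the state gives $m$ digit expansions like (2), one for each residue class of lags. For $L\ge C\log(mT)$, a read-out of scale $L$ can therefore recover the last $\min\{T,cmL\}$ tokens and apply Laplacian smoothing to them. Hence (4) is tight on $\mathcal P_\eta$ up to logarithms, and (5) does not extend to complex gates.

**Non-commuting transitions.** Let $S=2$ and $k=w=1$. For a unit vector $n_x$, the delta-rule update $h\mapsto(I-n_xn_x^\top)h+v_xn_x$ (Yang et al., 2024) projects $h\in\mathbb R^2$ onto a line determined by the token $x$. Let the two lines meet at angle $\vartheta=T^{-1/2}$ in a unit vector $h^*$, with the origin on the bisector of this angle. If the sequence changes symbol $n$ times, then

$$\|h_T-h^*\|=\cos(\vartheta/2)\cos^n\vartheta .$$

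These values are $\Omega(1/T)$ apart, so an $O(T)$-Lipschitz map recovers $n$. Together with the last token and two ordinary symbol counters, $n$ determines all four transition counts. Thus one non-commuting head gives exact Laplacian smoothing at scale $O(\log T)$, which Theorem 2 rules out for real diagonal layers.

## 6 Conclusion

The condition $w\ge k+1$ marks an exponential separation for one Mamba layer. Below it, a polynomial-size network extracts only polylogarithmically many tokens' worth of information about the missing dependencies.

Several gaps remain. Our rates match only up to powers of $\log T$, with $S$ and $k$ fixed. The constructions address a given position $T$ and kernels bounded away from zero. For $w<(k+1)/2$, we determine the size needed to match Laplacian smoothing, but not the whole risk curve below that size. Finally, our recurrence is exact, so the model excludes using rounding inside it as an extra nonlinearity.

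## References

- J. Acharya, H. Das, O. Milenkovic, A. Orlitsky, S. Pan. String reconstruction from substring compositions. *SIAM J. Discrete Math.*, 2015.
- E. Arda, S. Cayci, A. Eryilmaz. A comparative analysis of attention versus state-space models for in-context learning. arXiv:2609.32341, 2026.
- A. Arora et al. Mechanistic evaluation of Transformers and state space models. arXiv:2505.15105, 2025.
- L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.
- R. Beigel, J. Tarui. On ACC. *Computational Complexity*, 1994.
- M. Bondaschi et al. From Markov to Laplace: How Mamba in-context learns Markov chains. arXiv:2502.10178, 2025.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
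- N. Muca Cirone et al. Theoretical foundations of deep selective state-space models. arXiv:2402.19047, 2024.
- T. Dao, A. Gu. Transformers are SSMs. arXiv:2405.21060, 2024.
- B. Edelman et al. The evolution of statistical induction heads. arXiv:2402.11004, 2024.
- A. Garsia. *Martingale Inequalities*. Benjamin, 1973.
- R. Gill, B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.
- A. Gu, T. Dao. Mamba. arXiv:2312.00752, 2023.
- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- N. Huang et al. Understanding input selectivity in Mamba. *ICML*, 2025.
- S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me. arXiv:2402.01032, 2024.
- A. Lahoti et al. Mamba-3. arXiv:2603.15569, 2026.
- E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.
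- Y. Ran-Milo et al. Provable benefits of complex parameterizations for structured state space models. *NeurIPS*, 2024.
- A. Scott. Reconstructing sequences. *Discrete Math.*, 1997.
- S. Yang et al. Parallelizing linear transformers with the delta rule over sequence length. *NeurIPS*, 2024.
- A. Yao. On ACC and threshold circuits. *FOCS*, 1990.
- N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

## A Proof of Theorem 2

### A.1 An inequality for commutative sums

Given a noise vector $Z$, say that a set $\mathcal H$ has *capacity at most $B$* if $I(\xi;\xi+Z)\le B$ for every random $\xi\in\mathcal H$ independent of $Z$.

**Lemma 1.** *Let $E_1,\dots,E_n$ be i.i.d. in a countable set. Let $\sigma_i=\sigma(E_i)$ and $\tau_i=\tau(E_i)$ be $\pm1$-valued with mean zero. Let*

$$Y=Z+\sum_{i=1}^n\Psi(\{E_1,\dots,E_{i-1}\},E_i),$$

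*where $Z$ is independent noise and the first argument of $\Psi$ is a multiset. Suppose that all subsums of the displayed sum lie in a set of capacity at most $B$, with $B\ge1$. Then*

$$\Big\|\mathbb E\Big[\sum_{i<n}\sigma_i\tau_{i+1}\,\Big|\,Y\Big]\Big\|_2\le C\sqrt B\log(2n).$$

*Proof.* Put $\sigma_i=\tau_i=0$ outside $[n]$. For a polynomial $K(z)=\sum_dK[d]z^d$, define

$$\Gamma(K)=\sum_{i,d}K[d]\,\sigma_i\tau_{i+1+d}.$$

We must bound $\Gamma(1)$ in the seminorm $\|X\|_Y=\|\mathbb E[X\mid Y]\|_2$, which is at most $\|X\|_2$.

**Step 1: decomposition into scales.** Let $A_\ell=(1+z+\dots+z^{\ell-1})/\ell$ and $K_\ell=3A_\ell^2-2A_\ell^3$. Then $K_1=1$ and $K_\ell-K_{2\ell}=\alpha\gamma$, where

$$\alpha=A_\ell-A_{2\ell},\qquad\gamma=3(A_\ell+A_{2\ell})-2(A_\ell^2+A_\ell A_{2\ell}+A_{2\ell}^2).$$

Both factors vanish at $z=1$. Their degrees are less than $2\ell$ and $4\ell$. By Young's inequality, their coefficient vectors satisfy $\|\alpha\|_2\le\ell^{-1/2}$ and $\|\gamma\|_2\le12\ell^{-1/2}$.

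The variables $\sigma_i\tau_j$, $1\le i<j\le n$, are orthonormal, and the coefficients of $K_\ell$ are at most $5/\ell$ in absolute value. So $\|\Gamma(K_\ell)\|_2\le5$ once $\ell\ge n$. By telescoping over powers of two, it suffices to prove $\|\Gamma(\alpha\gamma)\|_Y\le C\sqrt B$ for each $\ell$.

We have

$$\Gamma(\alpha\gamma)=\sum_{s=1}^{n-1}F_sG_s,\qquad F_s=\sum_d\alpha[d]\sigma_{s-d},\quad G_s=\sum_d\gamma[d]\tau_{s+1+d}.$$

By independence, $\|F_sG_s\|_2\le12/\ell$. The at most $6\ell$ indices outside $[2\ell,n-4\ell]$ therefore contribute at most $72$. Split the other indices into residue classes modulo $6\ell$. We show that each class $\mathcal J$ contributes at most $24\sqrt B/\ell$.

**Step 2: two players.** For $s\in\mathcal J$, call $(s-2\ell,s]$ a left block and $(s,s+4\ell]$ a right block. These blocks are disjoint. Let $\mathcal G$ record the multiset in each block and every $E_i$ outside the blocks. Given $\mathcal G$, the blocks are in independent uniformly random orders.

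The $i$-th summand of $Y$ is determined by $\mathcal G$ and the order of the block containing $i$, if there is one. Let $\xi$ be the subsum over left blocks, and put $M=\xi+Z$. Then $Y$ is a function of $\mathcal G$, $M$ and the right orders. Given $\mathcal G$, the right orders are independent of the left orders and $M$. With $\hat F_s=\mathbb E[F_s\mid\mathcal G,M]$, Jensen's inequality gives

$$\Big\|\sum_{s\in\mathcal J}F_sG_s\Big\|_Y\le\Big\|\sum_{s\in\mathcal J}\hat F_sG_s\Big\|_2.$$

Given $(\mathcal G,M)$, the $G_s$ are independent. They are centered, by exchangeability and $\gamma(1)=0$. If $\varrho_s$ is the common value of $\mathbb E[\tau_i\tau_j\mid\mathcal G]$ for distinct $i,j$ in the right block, then

$$\mathbb E[G_s^2\mid\mathcal G]=(1-\varrho_s)\|\gamma\|_2^2\le288/\ell.$$

Consequently,

$$\Big\|\sum_{s\in\mathcal J}F_sG_s\Big\|_Y^2\le\frac{288}{\ell}\,\mathbb E\sum_{s\in\mathcal J}\hat F_s^2. \tag{6}$$

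**Step 3: information in the message.** Given $\mathcal G$, each $F_s$ is the mean of $\ell$ signs sampled without replacement from its block, minus the block mean. Hoeffding (1963, Theorem 4) bounds expectations of convex functions of such a mean by those for sampling with replacement. Hence $\mathbb E[e^{\lambda F_s}\mid\mathcal G]\le e^{\lambda^2/(2\ell)}$.

Let $\rho$ and $\rho_0$ be the laws of the left orders given $(\mathcal G,M)$ and given $\mathcal G$. Apply the variational inequality $D_{\rm KL}(\rho\|\rho_0)\ge\mathbb E_\rho\psi-\log\mathbb E_{\rho_0}e^\psi$ to $\psi=\ell\sum_s\hat F_sF_s$, holding the $\hat F_s$ fixed. Since the $F_s$ are independent under $\rho_0$,

$$D_{\rm KL}(\rho\|\rho_0)\ge\frac\ell2\sum_s\hat F_s^2.$$

The expectation of the left side is $I(\xi;M\mid\mathcal G)\le B$. So (6) is at most $576B/\ell^2$, as required. ∎

### A.2 Capacity of the state

Read the context backwards. Put $N=T-k$ and $v_j=x_{T-j-k+1}^{T-j}$ for $0\le j\le N$. Since $w\le k$, the gate and input at time $T-j$ are functions of $v_j$. Unrolling (1) gives

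$$h_T=\sum_{j=0}^N\Big(\prod_{i<j}a(v_i)\Big)\odot b_j(v_j), \tag{7}$$

where $b_j=b$ for $j<N$, and $b_N(v_N)=h_k$.

Let $\mathcal H$ be the set of all subsums of (7), over all contexts. Its elements have norm at most $T\sqrt m\le e^L$. Identify $\mathbb C^m$ with $\mathbb R^{2m}$ and take $Z\sim\mathcal N(0,e^{-2L}I)$.

**Lemma 2.** *The set $\mathcal H$ has capacity at most $CHL$. If the gates are real, it also has capacity at most $CL(L\log T)^r$.*

*Proof.* Suppose $\mathcal H$ lies within distance $e^{-L}$ of a real subspace of dimension $D\ge1$. Apply the Gaussian channel bound to that subspace and to its orthogonal complement. The capacity is at most

$$\tfrac D2\log(1+e^{4L})+\tfrac12\le CDL.$$

Every term of (7) lies in the complex span of the restrictions of the vectors $b(v),b_N(v)$ to individual heads. This gives $D\le4S^kH$ and the first claim.

For the second, let $\lambda\ge0$ and $n\in[T]$, and let $n_0$ be the power of two in $[n,2n)$. Then

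$$e^{-\lambda n}=\sum_{j\ge0}e^{-\lambda n_0}\frac{(\lambda n_0)^j}{j!}\Big(1-\frac n{n_0}\Big)^j.$$

Keeping the terms $j<J$ gives a number in $[0,1]$ with error at most $2^{-J}$. There are $O(\log T)$ values of $n_0$. Treat $n=0$ separately, take zero coefficients for a zero gate, and split by the parity of $n$ to handle signs. This gives

$$\Big|s^n-\sum_{\iota\le CJ\log T}\phi_\iota(s)\psi_\iota(n)\Big|\le2^{-J}\qquad(s\in[-1,1],\ 0\le n\le T),$$

with approximants in $[-1,1]$.

In each coordinate, the gate product in (7) is a product of $r$ such powers. The exponents are the same in all coordinates. Multiplying the approximations therefore places $\mathcal H$ within $e^Lr2^{-J}$ of a subspace of dimension at most $4S^k(CJ\log T)^r$. Since $r\le(S+1)^k$, we can take $J=O(L)$. ∎

### A.3 Fisher information in a hidden direction

Parametrize a positive kernel by its stationary law $\mu$ on $\mathcal X^{k+1}$. The first $k$ and last $k$ coordinates of $\mu$ have the same marginal $\bar\mu$, and $P(x\mid u)=\mu(ux)/\bar\mu(u)$. This is a diffeomorphism between positive kernels and positive laws with equal marginals.

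Let $o=1^{k-1}$, which is the empty word if $k=1$. Put $\chi(1)=1$ and $\chi(2)=-1$. Define

$$\nu(xox')=\chi(x)\chi(x')\quad\text{for }x,x'\in\{1,2\},$$

and $\nu=0$ on other words. Both marginals of $\nu$ vanish. For small $\theta$, the law $\mu+\theta\nu$ thus defines a kernel $P_\theta$ with the same $\bar\mu$.

Let $\mathbb E_\theta$ refer to the stationary chain with kernel $P_\theta$, conditioned on $v_0=1^k$. Let $Y=h_T+Z$, and let $B\ge1$ be either capacity bound from Lemma 2.

**Lemma 3.** *If every entry of $\mu$ is at least $2\varepsilon$, the Fisher information of $Y$ at $\theta=0$ is at most $C\varepsilon^{-2}\min\{T,B\log^2T\}$.*

*Proof.* The sequence $(v_j)$ is an irreducible Markov chain with stationary law $\bar\mu$, and we continue it indefinitely. Only the four transitions $ox'\to xo$ depend on $\theta$. Split each of their probabilities as

$$\frac{\mu(xox')-\varepsilon}{\bar\mu(ox')}+\frac{\varepsilon+\theta\chi(x)\chi(x')}{\bar\mu(ox')}.$$

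Call a transition *marked* when it uses the second part. Cut the path at marked transitions into pieces $E_0,E_1,\dots$. Put $\sigma_i=\chi(x')$ if $E_i$ ends in $ox'$, and $\tau_i=\chi(x)$ if it starts in $xo$.

At $\theta=0$, the state following a mark is uniform on $\{1o,2o\}$, independently of the past. So $E_1,E_2,\dots$ are i.i.d. and independent of $E_0$, and $\mathbb E\tau_i=0$ for $i\ge1$. Marked transitions out of $o1$ and out of $o2$ both have long-run frequency $2\varepsilon$. By the law of large numbers, $\mathbb E\sigma_i=0$ for $i\ge1$ as well.

The score of the first $N$ steps, including their marks, is $\varepsilon^{-1}\sum\sigma_i\tau_{i+1}$, summed over the marks in those steps. Each later term has conditional mean zero given those steps, because $\tau_{i+1}$ is a fresh uniform sign. The score of $Y$ is the conditional expectation of the path score, so it equals

$$\varepsilon^{-1}\,\mathbb E\Big[\sum_{i=0}^{T-1}\sigma_i\tau_{i+1}\,\Big|\,Y\Big].$$

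By orthogonality, its second moment is at most $T/\varepsilon^2$.

For the other bound, condition on $E_0$. The pieces $E_0,\dots,E_T$ cover $v_0,\dots,v_N$. The multiset $\{E_1,\dots,E_{i-1}\}$ determines the index at which $E_i$ starts. Because gates commute, it also determines the product of all earlier gates. The contribution of $E_i$ to (7) therefore has the form required in Lemma 1, with indices beyond $N$ contributing zero. Lemma 1 bounds the terms $i\ge1$, and the term $i=0$ has norm one. ∎

### A.4 From information to risk

Choose a small ball around the uniform law, in the affine space of laws with equal marginals, and a small $\theta_0>0$. We can arrange that for all $\mu$ in the ball and $|\theta|\le\theta_0$, the law $\mu+\theta\nu$ has entries at least $c$ and its kernel lies in $\mathcal P_\eta$. Lemma 3 then applies uniformly, with each $\mu+\theta\nu$ as base point.

Fix $\mu$. Let $g_1(h)$ be the probability that $g(h,1^k)$ assigns to symbol $1$, and put

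$$\hat\theta=\bar\mu(1^k)\,g_1(Y)-\mu(1^{k+1}).$$

Then $\hat\theta-\theta=\bar\mu(1^k)\big(g_1(Y)-P_\theta(1\mid1^k)\big)$.

The law of a context with uniform start is at least $S^{-k}$ times its stationary law. Restricting to $v_0=1^k$ and using Pinsker's inequality, we get

$$R_T(f;P_\theta)\ge2S^{-k}\bar\mu(1^k)\,\mathbb E_\theta\big(g_1(h_T)-P_\theta(1\mid1^k)\big)^2.$$

Also $\mathbb E_\theta(g_1(Y)-g_1(h_T))^2\le2m\Lambda^2e^{-2L}\le2T^{-2}$. Hence

$$\mathbb E_\theta(\hat\theta-\theta)^2\le CR_T(f;P_\theta)+4T^{-2}. \tag{8}$$

Give $\theta$ the density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. The van Trees inequality (Gill & Levit, 1995) states that the average of the left side of (8) is at least $1/(\mathcal I+\pi^2/\theta_0^2)$, where $\mathcal I$ is the average Fisher information. Its regularity conditions hold because $Y$ is a finite Gaussian mixture with positive weights polynomial in $\theta$. By Lemma 3 and (8), the average of $R_T(f;P_\theta)$ is at least $c/\min\{T,B\log^2T\}$.

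This bounds $R_T^{\max}$. Now draw $\mu$ uniformly from the ball. The law of $\mu+\theta\nu$ has a bounded density on a compact set where the Dirichlet density, in these coordinates, is bounded below. The same bound therefore holds for $\bar R_T$, with a smaller constant. Substituting the two values of $B$ proves (4) and (5). ∎

## B Proof of Theorem 3

Put $y_t=x_{T+1-t}$. For an interval $I\subset[T]$, let $M(I)=\sum_{t\in I}e_{y_t}\in\mathbb Z^S$, where $e_1,\dots,e_S$ is the standard basis. Write $M_j=M((0,j])$. For $0\le j\le T-w$, let $u_j=x_{T-j-w+1}^{T-j}$, which depends on $y$ at positions $(j,j+w]$. The sum of the coordinates of a vector $z$ is denoted by $\bar z$.

Let $\log^2T\le Q\le\sqrt T$, and let $\mathcal Q$ be the set of primes in $[Q,2Q]$. The prime number theorem gives $|\mathcal Q|\ge cQ/\log Q$. For $q\in\mathcal Q$, define

$$n_q(u,z)=\#\{j:\ u_j=u,\ M_j\equiv z\pmod q\}.$$

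### B.1 Reading residue counts from the state

**Lemma 4.** *A Mamba-2 block with window $w$, followed by one hidden ReLU layer, computes all $n_q(u,z)$ exactly, for every context, with size $\exp(CQ\log^3T)$.*

*Proof.* Fix $q$ and $z\in\{0,\dots,q-1\}^S$. By Fermat's little theorem,

$$p_0(M)=\prod_{x\in\mathcal X}\big(1-(M[x]-z[x])^{q-1}\big)$$

is congruent modulo $q$ to the indicator of $M\equiv z$. The map $s\mapsto3s^2-2s^3$ turns a congruence to $0$ or $1$ modulo $n$ into the same congruence modulo $n^2$. Apply it $i=\lceil\log_2\log_2(2T)\rceil$ times to $p_0$, obtaining a polynomial $p$. Then

$$X:=\sum_{j:\,u_j=u}p(M_j)\equiv n_q(u,z)\pmod{q^{2^i}},\qquad q^{2^i}>T.$$

Put $D=Q3^i\le CQ\log^2T$. On the complex polydisc of radius $T^2$ we have $|p|\le A:=T^{CD}$.

Let $\lambda=T^{-2}$ and consider

$$F(t)=\frac{p\big(-\lambda^{-1}\log(1-t_1),\dots,-\lambda^{-1}\log(1-t_S)\big)}{\prod_x(1-t_x)}.$$

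This function is holomorphic and bounded by $2^SA$ on the polydisc of radius $1/2$. For $M\in[0,T]^S$, the point $t_x=1-e^{-\lambda M[x]}$ lies in $[0,1/T]^S$. By Cauchy's estimates, the Taylor polynomial of total degree $J$ has error at most $2^{S+1}A(2/T)^{J+1}$ there, and its coefficients are at most $2^{S+J}A$.

Choose $J=O(D)$ to make the error at most $1/(4T)$. Re-expand in powers of $1-t_x$ and multiply by $\prod_x(1-t_x)$. This gives

$$\Big|p(M)-\sum_{\alpha\in[J+1]^S}c_\alpha e^{-\lambda\langle\alpha,M\rangle}\Big|\le\frac1{4T},\qquad|c_\alpha|\le T^{CD}.$$

Give coordinate $(\alpha,u)$ the gate $e^{-\lambda\alpha[x]}$ on token $x$, and let its input be the indicator of the window $u$. Its final value is $\sum_{j:u_j=u}e^{-\lambda\langle\alpha,M_j\rangle}$. A linear function of the state is therefore within $1/4$ of the integer $X$. Apply a piecewise-linear function that equals $n\bmod q^{2^i}$ on $[n-\frac14,n+\frac14]$ for every integer $|n|\le TA$. This takes $O(TA)$ ReLU units and returns $n_q(u,z)$.

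It remains to realize the recurrence in Mamba-2. With one-hot embeddings, head $\alpha$ can have step size $\lambda\alpha[x]$ and decay rate one. Take the key, query and output gate to be constant. A convolution of the token values with taps $1,S+1,\dots,(S+1)^{w-1}$ maps windows, including padded ones, to distinct integers. The indicator of $u$ is then the second difference of three ReLU channels with consecutive biases. By linearity of the recurrence, the output projection can take this difference. It also divides out the step size multiplying the input, which is determined by $\alpha$ and $u$. ∎

One further head running (2) supplies the last $k$ tokens. The remaining operations below are linear maps, products of integers in $[0,T]$, threshold tests with a margin, selection by indicators, and univariate functions on grids of polynomial size and inverse-polynomial spacing. A constant-depth ReLU network of polynomial size performs them exactly by piecewise-linear interpolation, with products reduced to squares.

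### B.2 A kernel that detects coincidences

Let $\ell=\lceil10\log_2T\rceil$ and $\Delta=e_1-e_2$. Define

$$\kappa_d=(-1)^d4^{-\ell}\binom{2\ell}{\ell+d},\qquad\kappa(z)=\sum_{q\in\mathcal Q}\sum_{|d|\le\ell}\kappa_d\,\mathbf 1[z\equiv d\Delta\ (\mathrm{mod}\ q)].$$

The function $\kappa$ is even, and $\sum_d|\kappa_d|=1$. Since $\ell<Q$ and $\kappa_0\ge1/(2\ell+1)$, we have $\kappa(0)=|\mathcal Q|\kappa_0\gtrsim Q$.

**Lemma 5.** *There is $\ell'=O(\log T)$ such that the following hold for all $P\in\mathcal P_\eta$.*

1. *If $0<|\bar z|\le4T$, then $|\kappa(z)|\le\log_2(4T)$. If $0<|\bar z|<Q$, then $\kappa(z)=0$.*
2. *If $|I|\ge\ell'$, then $\big|\mathbb E[\kappa(M(I)+z)\mid(y_t)_{t\notin I}]\big|\le T^{-8}$ for every $z$.*
3. *For every $s$ and every $z$ with $|\bar z|\le2T$,*
$$\sum_{\substack{s\le j\le T\\ j-s+\bar z\ne0}}\mathbb E\big[\kappa(M_j-M_s+z)^2\mid y_1^s\big]\lesssim V:=Q+TQ^{1-S}.$$

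*Proof.* Only primes dividing $\bar z$ contribute to $\kappa(z)$. This proves part 1.

Choose $\lfloor|I|/(k+1)\rfloor$ positions in $I$, spaced $k+1$ apart, and condition on all other symbols. No transition factor contains two chosen positions. The chosen symbols are thus conditionally independent, and each takes each value with probability at least $\eta^{k+1}/S$. Multiplying their characteristic functions gives

$$\big|\mathbb E[e^{2\pi\mathrm i\langle\xi,M(I)\rangle}\mid(y_t)_{t\notin I}]\big|\le C\exp\Big(-c|I|\sum_x\sin^2\pi(\xi_x-\xi_1)\Big). \tag{9}$$

The Fourier expansion of $\kappa$ is

$$\kappa(z)=\sum_{q\in\mathcal Q}q^{-S}\sum_{\xi\in(q^{-1}\mathbb Z/\mathbb Z)^S}\sin^{2\ell}\big(\pi(\xi_1-\xi_2)\big)\,e^{2\pi\mathrm i\langle\xi,z\rangle}.$$

If $\sin^2\pi(\xi_1-\xi_2)\le1/2$, the sine factor is at most $2^{-\ell}$. Otherwise (9) is at most $Ce^{-c|I|/2}$. Taking $\ell'=C\ell$ proves part 2.

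For part 3, apply Fourier inversion to the last $S-1$ coordinates of $M(I)$, using (9) with $\xi_1=0$. When $|I|=n\ge1$, any residue class modulo $q$ has conditional probability at most $C(q^{-1}+n^{-1/2})^{S-1}$. This probability vanishes unless $n$ lies in one particular class modulo $q$.

Sum over the lengths $n$ in that class. Those with $n\ge q^2$ contribute at most $C(1+Tq^{-S})$. Those with $n<q^2$ contribute at most $1+C\sum_{i=1}^q(iq)^{-1/2}\le C$. By part 1, each $\kappa^2$ in the sum is at most $\log_2(4T)$ times $\sum_{q,d}|\kappa_d|\mathbf 1[\,\cdot\equiv d\Delta\ (\mathrm{mod}\ q)]$. Summing over $q$ and $d$ completes the proof. ∎

### B.3 Proof of part (a)

Let $Q=\min\{c\log W/\log^3T,\ T^{1/(S+1)}\}$, with $c$ small enough to meet the size budget. If $Q<\log^2T$, the uniform predictor already satisfies the claim. Assume otherwise.

Put $d_0=k+1-w\le w$. For $\omega\in\mathcal X^{k+1}$, let $u$ and $u'$ be its last and first $w$ symbols, and let $z_\omega$ be the count vector of its last $d_0$ symbols. Define

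$$X_{ij}=\mathbf 1[u_i=u,\ u_j=u']\,\kappa(M_j-M_i-z_\omega).$$

By Lemma 4, the network can compute

$$U_\omega=\sum_{i,j}X_{ij}=\sum_{q,d}\kappa_d\sum_{z\bmod q}n_q(u,z)\,n_q(u',z+z_\omega+d\Delta).$$

The words $u$ and $u'$ together cover $\omega$. So the terms with $j-i=d_0$ sum to $\kappa(0)n_\omega$. By Lemma 5(1), every other term vanishes unless $|j-i|\ge Q-k$.

Associate with each remaining pair the interval $(\min(i,j),\max(i,j)]$. Suppose that two such intervals have left endpoints, or right endpoints, differing by at least $\ell'+w$. Then one of them contains a subinterval $I$ of length $\ell'$ that meets neither the other interval nor any of the four endpoint windows. Conditioning outside $I$ and applying Lemma 5(1,2) bounds the expected product of the two terms by $T^{-8}\log_2(4T)$ in absolute value. There are at most $T^4$ such products.

Each pair has only $O(\log^2T)$ partners not covered by this argument. Cauchy–Schwarz and Lemma 5(3) give

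$$\mathbb E\big(U_\omega-\kappa(0)n_\omega\big)^2\lesssim1+\sum_{j-i\ne d_0}\mathbb EX_{ij}^2\lesssim TV.$$

Chains in $\mathcal P_\eta$ mix geometrically at a uniform rate. So $\mathbb E(n_\omega/T-\mu(\omega))^2\le C/T$, where $\mu$ is the stationary law. Moreover, $\mu(\omega)\ge\eta^{k+1}$. Let $\hat\mu(\omega)$ be $U_\omega/(\kappa(0)T)$ clipped to $[\eta^{k+1},1]$. Then

$$\mathbb E(\hat\mu(\omega)-\mu(\omega))^2\lesssim\frac1T+\frac V{TQ^2}\lesssim\frac1T+\frac1{Q^{S+1}}.$$

In context $v$, output the logits $\log\hat\mu(vx)$. The resulting probabilities are bounded below and Lipschitz in $\hat\mu$. Since $D_{\rm KL}\le\chi^2$, the risk is at most $C\sum_\omega\mathbb E(\hat\mu(\omega)-\mu(\omega))^2$. ∎

### B.4 Proof of part (b)

Take $w=1$ and $Q=T^{1/(S+1)}(\log T)^{C_0}$, with $C_0$ chosen below. We recover the whole context. For $u\in\mathcal X$ and $z\in\mathbb Z_{\ge0}^S$ with $j_0:=\bar z<T$, let

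$$X_j=\mathbf 1[y_{j+1}=u]\,\kappa(M_j-z),\qquad G(u,z)=\sum_{j=0}^{T-1}X_j=\sum_{q,d}\kappa_d\,n_q(u,z+d\Delta).$$

**Signal.** If $(y_{j_0+1},M_{j_0})=(u,z)$, then $X_{j_0}=\kappa(0)$. Otherwise,

$$X_{j_0}\le\frac{\ell}{\ell+1}\kappa(0)+\log_2(2T).$$

Indeed, $|\kappa_d|\le\kappa_0\ell/(\ell+1)$ for $d\ne0$. The vector $M_{j_0}-z-d\Delta$ vanishes for at most one $d$, and when it is nonzero it is divisible by at most $\log_2(2T)$ primes. The two cases are therefore separated by a gap $\gtrsim Q$.

**Noise.** Let $\mathcal F_s$ be generated by $y_1^s$, and put $\Xi_s=\sum_{j\ge s,\,j\ne j_0}X_j$. For $j'>j+\ell'$, apply Lemma 5(2) to $(j'-\ell',j']$ to bound the cross term $X_jX_{j'}$. Bound the other terms by Cauchy–Schwarz and Lemma 5(3). This gives $\mathbb E[\Xi_s^2\mid\mathcal F_s]\lesssim V$, uniformly in $s$.

We use the martingale John–Nirenberg inequality (Garsia, 1973). If $\zeta_s=\mathbb E[\zeta\mid\mathcal F_s]$ and $\mathbb E[(\zeta-\zeta_{s-1})^2\mid\mathcal F_s]\le K^2$ for all $s\ge1$, then

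$$\mathbb P(|\zeta-\zeta_0|>tK)\le Ce^{-ct},$$

with absolute constants. Take $\zeta=\Xi_0$. Since $\Xi_0-\Xi_{s-1}$ is $\mathcal F_{s-1}$-measurable,

$$\zeta-\zeta_{s-1}=(\Xi_{s-1}-\Xi_s)+\Xi_s-\mathbb E[\Xi_{s-1}\mid\mathcal F_{s-1}].$$

The first term is at most $\log_2(4T)$ in absolute value. So we may take $K\lesssim\sqrt V$, and also $|\zeta_0|\lesssim\sqrt V$. Take $t=C\log T$ and a union bound over the at most $ST^S$ pairs $(u,z)$. With probability at least $1-T^{-2}$, all of them satisfy $|\Xi_0|\lesssim\sqrt V$.

**Decoding.** We have $V/Q^2=Q^{-1}+(\log T)^{-C_0(S+1)}$, and the logarithmic factors above do not depend on $C_0$. For large $C_0$, the noise is less than a quarter of the gap. Thresholding $G(u,z)$ and summing over $z$ with $\bar z=j$ then returns $\mathbf 1[y_{j+1}=u]$ for every $j$ and $u$.

From these indicators, compute the counts $n_{vx}$ for the current context $v$, clip them to $[0,T]$, and output the logits $\log(n_{vx}+\beta)$. On the event above, this is exactly Laplacian smoothing. On its complement, clipping bounds the divergence by $O(\log T)$. The risk is therefore at most that of Laplacian smoothing plus $O(T^{-2}\log T)$. Lemma 4 gives the size bound. ∎

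## C Proof of Theorem 1

We first verify the two standard bounds in Sec. 2.4.

Under $P\in\mathcal P_\eta$, each context appears within any $k$ steps with conditional probability at least $\eta^k$. By Azuma's inequality, with probability $1-O(T^{-2})$, every context occurs at least $cT$ times and every empirical transition probability is within $C\sqrt{\log T/T}$ of the truth. Use $D_{\rm KL}\le\chi^2$ on this event and the bound $O(\log T)$ on its complement. This shows that Laplacian smoothing has risk $O(\log T/T)$.

Under the Dirichlet prior, its risks at positions $k,\dots,T$ sum to $I(P;x_1^{T+1})$. The transition counts are a sufficient statistic, so this sum is at most $S^{k+1}\log(T+2)$.

For part 1, (3) gives $L=O(\log T)$. Apply (5), with $r\le S$, at each position in $[T/2,T]$. Average over positions and subtract the $O(\log T/T)$ contribution of Laplacian smoothing.

For part 2, (3) and (5) force $\log W\gtrsim T^{1/(S+1)}$. Theorem 3(b) gives the matching upper bound for every window, since unused convolution taps can be set to zero.

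Part 3 follows from (3), (5) and Theorem 3(a). ∎
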